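# Stochastic Methods in Monotone Variational Inequalities: Limit Laws, Barriers and Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step-size $\gamma$, Stochastic Gradient Descent Ascent (SGDA) and Stochastic Extragradient (SEG) are Markov chains. Under strong monotonicity their stationary laws shrink to the solution as $\gamma\to0$. In merely monotone problems, such as zero-sum games, they need not.

We describe the small-step limit for every solvable monotone Lipschitz variational inequality, with or without constraints. The iterates settle on a convex set on which the mean dynamics is a pure rotation. In a rotating frame and on the time scale $\gamma^{-2}$, every limit is a normally reflected Ornstein–Uhlenbeck-type diffusion with an additional noise-induced barrier drift. We compute the barrier for all affine problems on polyhedra. It vanishes for unconstrained analytic problems and for matrix games with a fully mixed equilibrium, and isotropic noise then gives explicit Gibbs laws.

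Finally, in almost every zero-sum matrix game the stationary bias is $\gamma\Delta+o(\gamma)$. Richardson–Romberg extrapolation therefore removes its leading term, even when the iterates stay at distance of order one from the equilibrium.

## 1 Introduction

Monotone variational inequalities (VIs) include convex minimization, convex–concave min-max problems and equilibrium computation in zero-sum games. When the operator is observed with noise, the standard solvers are SGDA and SEG, often run with a step-size that is never decreased.

Vlatakis-Gkaragkounis, Giannou, Chen and Xie [1] studied such runs through their stationary law $\pi_\gamma$. For unconstrained problems with $\langle V(x),x-x^*\rangle\ge\mu|x-x^*|^2-\lambda$, they proved ergodicity, a central limit theorem, and a mean-square bound of order $\max(\lambda,\gamma)/\mu$. For $\lambda=0$ and smooth $V$, they expanded the bias of SGDA in $\gamma$, which justifies Richardson–Romberg (RR) extrapolation.

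The bilinear games that motivate [1] remain outside this picture. On $\mathbb R^d$ they violate the condition above. On a compact set they generally need $\lambda>0$, and a bound of order $\lambda/\mu$ does not vanish with $\gamma$. Indeed, in Matching Pennies both methods stay far from the equilibrium however small $\gamma$ is. Two questions remain. *What does $\pi_\gamma$ look like when it does not concentrate? Can the bias of its mean still be extrapolated away?*

**Our contributions.** We assume no strong monotonicity, differentiability of the operator, smoothness of the feasible set, or density for the noise.

- We prove that every subsequential small-step limit of SGDA and SEG is a reflected diffusion with a barrier drift on a convex set, the *bilinear core* (Theorem 1). Subsequences are necessary in general, even for $C^\infty$ convex minimization in the plane (Proposition 2).
- Under a confinement condition, the stationary laws converge along the same subsequences to the unique invariant law of that diffusion, which fills the whole core (Theorem 2). Thus the extragradient step never changes the limiting support.
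- When the barrier vanishes and the noise is isotropic, the limit is an explicit Gibbs law, with opposite temperatures for SGDA and SEG (Theorem 3).
- For all affine problems on polyhedra, including degenerate matrix games, no subsequence is needed and the barrier is given by a reflected random walk (Theorem 4). It is not determined by the noise covariance alone.
- For almost every matrix game, the bias has a first-order expansion, so RR extrapolation applies (Theorem 5).

**Our challenges.** The rotation takes $\gamma^{-1}$ steps, while the stationary law forms over $\gamma^{-2}$ steps. Discretization effects that are negligible on the first scale are of order one on the second. The core can have corners and any codimension, and it can attract arbitrarily weakly. There is thus no smooth projection onto it to which Itô's formula could be applied.

**Our techniques.** Monotonicity replaces smoothness. It bounds the total variation of the force that confines the iterates and constrains the direction of that force. It also makes the transition kernels almost nonexpansive, which lets us construct the unknown drift as a limit of graphs. For the bias, we show that the Lagrange multipliers accumulate into local times of the limit diffusion.

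### 1.1 Related work

**Constant step-size stochastic approximation.** Bias expansions and RR extrapolation are known under strong convexity [2] and quasi-strong monotonicity [1, 3]. Scaling limits of stationary laws are Gaussian at nondegenerate minima [4] and can be non-Gaussian at flat ones [5]. In those regimes the law collapses to a point. For general monotone operators, limit points of stationary laws are known to be invariant for the mean flow [6]. This does not determine them when the flow has many invariant laws.

**Variational inequalities and games.** Non-convergence of SEG in bilinear games is shown in [7]; see [8] for recent gap bounds and counterexamples. The closest distributional results concern unconstrained linear problems. SDE models for quadratic games are solved in [9], and [10] proves a last-iterate central limit theorem for vanishing steps, in which the rotation averages the noise covariance. For regularized learning, [11] contrasts null-monotone and strongly monotone games and points to the invariant measure as a topic for further study.

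**Averaging and reflection.** The deterministic structure in Proposition 1 is essentially due to Dafermos and Slemrod [12]. Averaging over fast rotations goes back to Khasminskii [13]. Noise-induced drift on smooth, exponentially attracting manifolds is treated by Katzenberger [14], and for SGD in [15]. Our limit equation is of the type studied by Tanaka [16] and Cépa [17]. Lemma D.2 uses Kurtz's occupation-measure method [18].

## 2 Problem setup

### 2.1 Variational inequalities

Let $X\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi$ and normal cone $N_X$. Given $V:X\to\mathbb R^d$, the problem is to
$$\text{find }x^*\in X\text{ such that }-V(x^*)\in N_X(x^*).\tag{VI}$$
The solution set is $X^*$. A lower-dimensional $X$ is always viewed inside its affine hull.

**Example 2.1 (Saddle-point problems).** For a convex–concave $f$, take $V=(\nabla_{x_1}f,-\nabla_{x_2}f)$. Convex minimization is the case with no second player.

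**Example 2.2 (Matrix games).** Here $f=x_1^\top Ax_2$ and $X$ is a product of two simplices. The operator is affine with skew-symmetric linear part.

### 2.2 Assumptions

**Assumption 1.** $V$ is monotone and $L$-Lipschitz, and $X^*\neq\emptyset$.

**Assumption 2.** Each oracle call at $x$ returns $V(x)+U(x)$, using a fresh independent copy of a jointly measurable random field $U$. For some $\sigma_0>0$ and all $x,y\in X$,
$$\mathbb EU(x)=0,\qquad \mathbb E|U(x)|^4\le L^4,\qquad \mathbb E|U(x)-U(y)|^2\le L^2|x-y|^2,$$
$$\Sigma(x):=\mathbb E\,U(x)U(x)^\top\succeq\sigma_0^2I.$$

This covers nondegenerate additive noise, discrete or continuous, and payoff matrices observed with i.i.d. entrywise noise, given fourth moments.

## 3 Algorithms

We treat both methods through the recursion
$$\begin{aligned}\tilde x_k&=\Pi(x_k-\beta\gamma v_k),& v_k&=V(x_k)+U_k(x_k),\\ x_{k+1}&=\Pi(x_k-\gamma v_k'),& v_k'&=V(\tilde x_k)+U_k'(\tilde x_k),\end{aligned}$$
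with $0<\gamma\le1$. **SGDA** is $\beta=0$ and **SEG** is $\beta=1$. The double step-size SEG of [1, 7] is $\beta>1$ with $X=\mathbb R^d$.

**Assumption 3.** Either $\beta\in\{0,1\}$, or $X=\mathbb R^d$ and $\beta\ge0$.

Assumptions 1–3 hold throughout. The sequence $(x_k)$ is a Feller Markov chain.

### 3.1 Convergence to the bilinear core

Let $S_t$ be the flow of $-\dot x\in V(x)+N_X(x)$. The **bilinear core** is its recurrent set,
$$K=\{x\in X:\ S_{t_j}x\to x\text{ for some }t_j\to\infty\}.$$

**Proposition 1.** *The set $K$ is closed and convex, and $\operatorname{dist}(S_tx,K)\to0$ uniformly on bounded sets. Its relative interior $\operatorname{ri}K$ contains a solution, which we take as the origin.*

*Let $P$ be the orthogonal projection onto $E=\operatorname{span}K$. There is a skew-symmetric matrix $J=PJP$ with $S_t=e^{-tJ}$ on $K$. The compact group $G=\overline{\{e^{tJ}:t\in\mathbb R\}}$ preserves $K$, and $X^*=K\cap\ker J$. The operator $B(x)=V(x)-Jx$ satisfies*
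$$\langle B(x),x-z\rangle\ge\langle B(z),x-z\rangle\ge0,\qquad PB(z)=0\qquad(x\in X,\ z\in K).\tag{1}$$

We write $Q=I-P$, $\partial K$ for the relative boundary, and $dg$ for the Haar probability measure on $G$.

**Lemma 1.** *If $x_0=x$ and $k\gamma^2\le T$, then*
$$\mathbb E\max_{j\le k}|x_j-S_{j\gamma}x|^4\le C_T(k\gamma^2)^2(1+|x|)^4.$$

So the iterates approach $K$ within order $\gamma^{-1}$ steps. We now describe their subsequent motion.

## 4 Main Results

**Informal Theorem (Main Result).** *At small constant step-sizes, SGDA and SEG move on the bilinear core as a fast rotation composed with a slow, normally reflected diffusion. Their stationary laws approach the invariant law of this diffusion.*

**Proof Sketch.** In the rotating frame, the iterates split into a linear drift, a martingale and a confining force. The energy $|x|^2$ bounds the variation of the force. The transverse energy $|Qx|^2$ shows that its singular part is a normal reflection and that its density obeys a barrier inequality. A coupling then shows that this density is selected from one fixed operator, monotone up to a multiple of the identity. This gives uniqueness of the limit.

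### 4.1 Coupling, Barriers & the Diffusion Limit

**Lemma 2.** *There is a constant $c$ such that two runs started at $x,x^\dagger$ and driven by the same random fields satisfy, for $k\gamma^2\le T$,*
$$\big(\mathbb E|x_k-x_k^\dagger|^2\big)^{1/2}\le e^{ck\gamma^2}|x-x^\dagger|+C_T\gamma(1+|x|+|x^\dagger|).$$

**Definition 1.** A *barrier* is a map $\mathcal A$ from $\operatorname{ri}K$ to nonempty subsets of $E$ such that, for some constants $c,\nu\ge0$:

1. Its graph is closed in $\operatorname{ri}K\times E$, and $\mathcal A(gy)=g\mathcal A(y)$ for $g\in G$.
2. $\langle a-a',y-y'\rangle\ge-c|y-y'|^2$ for $a\in\mathcal A(y)$ and $a'\in\mathcal A(y')$.
3. Every $a\in\mathcal A(y)$ satisfies
$$\langle a,z-y\rangle\le\nu(1+|y|^2)\quad\text{for all }z\in K.\tag{2}$$

By (2), $|a|\le\nu(1+|y|^2)/\operatorname{dist}(y,\partial K)$, as for the gradient of a logarithmic barrier.

Define the rotating frame and the averaged covariance by
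$$g_k=e^{k\gamma J},\qquad k_s=\lfloor s/\gamma^2\rfloor,\qquad Y^\gamma_s=g_{k_s}x_{k_s},\qquad \bar\Sigma(y)=\int_G gP\,\Sigma(g^{-1}y)\,Pg^\top dg.$$
With $W$ a Brownian motion in $E$, the limit equation is
$$dY_s=(\beta-\tfrac12)J^2Y_s\,ds+\bar\Sigma(Y_s)^{1/2}dW_s-dR_s,\qquad dR_s=a_s\,ds+\eta_s\,d\ell_s.\tag{SDE}$$
A solution is an adapted continuous pair $(Y,R)$, with $Y$ in $K$ and $R$ of locally finite variation. For almost every $s$ we require $Y_s\in\operatorname{ri}K$ and $a_s\in\mathcal A(Y_s)$. The process $\ell$ is nondecreasing, and $d\ell$-almost everywhere $\eta_s$ is a unit vector in $E\cap N_K(Y_s)$.

**Theorem 1.** *Every sequence of step-sizes tending to zero has a subsequence and a barrier $\mathcal A$ with the following properties.*

1. *From each $y\in K$, (SDE) has a solution, unique pathwise and in law.*
2. *Along the subsequence, whenever $x_0^\gamma\to y\in K$, the process $Y^\gamma$ converges in law to this solution, uniformly on compact time intervals.*

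### 4.2 Invariant Measure & Gibbs Law

Stationarity needs some confinement, since unconstrained SGDA diverges in bilinear games.

**Assumption 4.** One of the following holds.

- (a) $\langle V(x),x-x^*\rangle\ge\mu|x-x^*|^2-\lambda$ on $X$, for some $x^*\in X^*$, $\mu>0$ and $\lambda\ge0$.
- (b) $X=\mathbb R^d$, $\beta>\frac12$, and $X^*$ is bounded.

Condition (a) is that of [1]. It is automatic for compact $X$.

**Theorem 2.** *Under Assumption 4, stationary laws exist for all small $\gamma$. Along the subsequence of Theorem 1, any choice of stationary laws $\pi_\gamma$ converges weakly to the unique invariant law $\pi_0$ of (SDE). This law is $G$-invariant, gives no mass to $\partial K$, and has a continuous, strictly positive density on $\operatorname{ri}K$.*

Since $X^*=K\cap\ker J$, the stationary laws concentrate on $X^*$ if and only if $J=0$. Otherwise every limit gives $X^*$ mass zero. This criterion does not involve $\beta$ or the noise.

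**Theorem 3.** *Suppose that $K$ has nonempty interior in $\mathbb R^d$, or that $K=E$. The latter holds whenever $X=\mathbb R^d$ and $V$ is real-analytic. Then $\mathcal A=0$ and no subsequence is needed. If also Assumption 4 holds and $\Sigma\equiv\sigma^2I$, then*
$$\pi_0(dy)\ \propto\ \exp\Big(-\frac{(2\beta-1)|Jy|^2}{2\sigma^2}\Big)\mathbf 1_K(y)\,dy,\tag{3}$$
*where $dy$ is Lebesgue measure on $E$.*

For example, consider a matrix game with a fully mixed equilibrium. The flow is a rotation near it, so $K$ has nonempty interior and equals $\{x:e^{tJ}x\in X\text{ for all }t\}$. The limiting density on $K$ is proportional to $e^{-|V|^2/2\sigma^2}$ for SEG and to $e^{+|V|^2/2\sigma^2}$ for SGDA.

**Proposition 2.** *For either $\beta\in\{0,1\}$, there is a $C^\infty$ convex function $f$ on a rectangle such that, with $V=\nabla f$ and standard Gaussian noise, $\pi_\gamma$ has no limit as $\gamma\to0$.*

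## 5 Applications

### 5.1 Matrix Games and Polyhedral Problems

Let $V$ be affine with linear part $V'$. Let $X=\{x:p_i(x)\ge0\text{ for all }i\}$, for finitely many affine functions $p_i$. Define
$$F=\{x\in X:\langle V(0),x\rangle=0\},\qquad H=(\operatorname{span}F)^\perp,\qquad \mathcal I=\{i:p_i=0\text{ on }F\}.$$
By (1), the face $F$ contains $K$. Let $Q_H$ be the orthogonal projection onto $H$, and let $\mathcal C=\{u\in H:p_i(u)\ge0,\ i\in\mathcal I\}$. Near $z\in\operatorname{ri}K$, the displacement from $F$, in units of $\gamma$, follows the reflected walk
$$u^+=\Pi_{\mathcal C}\big(u-B(z)-Q_HU(z)\big).\tag{4}$$

**Theorem 4.** *For $z\in\operatorname{ri}K$, the walk (4) has a unique stationary law, whose mean $\bar u(z)$ is continuous in $z$. Theorems 1 and 2 hold without passing to a subsequence, with*
$$\mathcal A(y)=\int_G g\,PV'\,\bar u(g^{-1}y)\,dg.\tag{5}$$

In particular, SGDA and SEG have the same barrier.

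### 5.2 Bias Refinement in Matrix Games

**Theorem 5.** *For Lebesgue-almost every payoff matrix of any given size, the equilibrium $x^*$ is unique and the following holds. For SGDA or SEG, and any oracle satisfying Assumption 2, there is a vector $\Delta$ such that*
$$\int x\,\pi_\gamma(dx)-x^*=\gamma\Delta+o(\gamma),$$
*uniformly over stationary laws $\pi_\gamma$.*

Explicit sufficient conditions (G1)–(G3) on the matrix are given in Appendix D.2.

For a Feller chain on a compact space, almost surely every limit point of the empirical measures is stationary. Hence the averaged iterates $\bar x_k^\gamma$, from any initialization, satisfy
$$\limsup_{k\to\infty}\big|2\bar x_k^\gamma-\bar x_k^{2\gamma}-x^*\big|=o(\gamma)\quad\text{a.s.}$$
Yet the core of such a game is a single point only if the equilibrium is pure.

### 5.3 Two Solvable Games

**A $2\times2$ game.** Centre a fully mixed $2\times2$ game at its equilibrium, and normalize the payoff to $x_1x_2$ in Euclidean coordinates. Suppose the unique nearest side of $X$ is $\{x_1=-r\}$ and $\Sigma\equiv\sigma^2I$. Then (G1)–(G3) hold and $K$ is the disc of radius $r$.

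The proof of Theorem 5 gives $\Delta=(0,\mathbb E\ell_1)$ for the stationary diffusion. Itô's formula gives $2r\,\mathbb E\ell_1=2\sigma^2-(2\beta-1)\mathbb E|Y_0|^2$. Using (3) and writing $\tau=r^2/2\sigma^2$,
$$\Delta^{\rm SGDA}=\Big(0,\frac{r}{2(1-e^{-\tau})}\Big),\qquad \Delta^{\rm SEG}=\Big(0,\frac{r}{2(e^{\tau}-1)}\Big).$$
The extragradient step multiplies the leading bias by exactly $e^{-\tau}$.

**Equilibrium selection.** Take the payoff $x_1x_2$ on $[0,1]\times[-1,1]$, with additive noise. In these uncentred coordinates, $K=X^*=\{0\}\times[0,1]$, and (4) is Lindley's recursion. Spitzer's identity [19] gives the drift of $x_2$ as
$$-\mathcal A(x_2)=\sum_{j\ge1}\frac1j\,\mathbb E\big(-jx_2-\zeta_1-\dots-\zeta_j\big)^+,$$
where the $\zeta_i$ are independent copies of the first noise coordinate. If $|\zeta_i|\le\frac12$, this vanishes for $x_2\ge\frac12$. For Gaussian noise of the same variance it is positive. No model based only on the noise covariance can capture both limits.

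## 6 Concluding remarks

The operator and the constraints determine where constant-step iterates live. The extragradient step and the noise determine how they are distributed there. In generic matrix games, this description is precise enough to yield the first-order bias without any concentration.

Our results are asymptotic. We give no rate in Theorems 1–4, and only an $o(\gamma)$ remainder in Theorem 5. Optimistic and same-sample methods, entropic geometry, and oracles that sample pure actions are not covered.

## A Background in Monotone Operators and Diffusions

**Fact A.1** ([20, Thm. 3.1]; [21, Ch. 12]). The operator $V+N_X$ is maximal monotone. Its flow consists of nonexpansive maps, and $t\mapsto S_tx$ is $|V(x)|$-Lipschitz. If a maximal monotone operator on $\mathbb R^d$ has a nonempty bounded value at a point, its values are nonempty and uniformly bounded near that point.

**Fact A.2** ([21, Thm. 4.18]). Every sequence of subsets of a Euclidean space has a subsequence $(Z_j)$ with a closed, possibly empty, Painlevé–Kuratowski limit $Z$. That is, every cluster point of a sequence $z_j\in Z_j$ lies in $Z$, and every point of $Z$ is the limit of such a sequence.

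**Fact A.3** ([22, Chs. 12, 14]). Let a Feller chain satisfy $\mathbb E_x\varphi(x_1)\le\varphi(x)-f(x)+b$, where $\varphi,f\ge0$ are continuous and $f$ has compact sublevel sets. Then stationary laws exist, and each satisfies $\int f\,d\pi\le b$.

**Fact A.4** ([23]). On a connected open set $O$, let $\Gamma$ be Lipschitz and uniformly positive definite, and let $b$ be measurable and locally bounded. Suppose a probability measure $\pi$ on $O$ satisfies
$$\int\big[\tfrac12\operatorname{tr}(\Gamma\nabla^2\varphi)+\langle b,\nabla\varphi\rangle\big]d\pi=0\quad\text{for all }\varphi\in C_c^\infty(O).$$
Then $\pi$ has a continuous, strictly positive density.

**Fact A.5** ([17]). Let $K$ be closed and convex with nonempty interior, and let $b$ be Lipschitz. From an initial point in $K$, the solution of $dY=b(Y)ds+\sigma dW-\varepsilon^{-1}(Y-\Pi_KY)ds$ converges in law, as $\varepsilon\to0$, to the normally reflected diffusion.

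A sequence of processes is called *C-tight* if it is tight and all its limits are continuous.

## B Omitted Proofs of Section 3

**Proof of Proposition 1.** Temporarily put the origin at any solution. By Arzelà–Ascoli, the locally uniform limits of sequences $S_{t_j}$ with $t_j\to\infty$ form a nonempty compact topological semigroup. Such a semigroup contains an idempotent $\rho=\lim S_{\tau_j}$.

The map $\rho$ is nonexpansive and commutes with the flow. Its fixed set $K'$ is therefore closed, convex and invariant. The quantity $|S_tx-S_t\rho x|$ is nonincreasing and tends to $|\rho x-\rho\rho x|=0$ along $\tau_j$. Thus $\operatorname{dist}(S_tx,K')\to0$, uniformly on bounded sets by equicontinuity. It follows that $K\subseteq K'$, and the reverse inclusion is clear.

For $z,z'\in K$, the distance $|S_tz-S_tz'|$ is nonincreasing and returns to $|z-z'|$ along $\tau_j$, so it is constant. Hence $S_t|_K$ preserves inner products and extends to an orthogonal map of $E$. These maps form a continuous semigroup, so they equal $e^{-tJ}$ with $J$ skew. Set $J=0$ on $E^\perp$.

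A closed subsemigroup of a compact group is a group, so $G$ preserves $K$. Solutions are the fixed points of the flow, which gives $X^*=K\cap\ker J$. The $G$-average of a point of $\operatorname{ri}K$ is a solution in $\operatorname{ri}K$. Moving the origin there changes neither $E$ nor $J$.

Since $e^{-tJ}z$ solves the inclusion and $N_X$ has closed graph, $-B(z)\in N_X(z)$ for $z\in K$. With the monotonicity of $B$, this gives the inequalities in (1). It also gives $PB=0$ on $\operatorname{ri}K$, hence on $K$. ∎

From now on, $\mathcal F_k$ is the history before step $k$. We abbreviate $U_k=U_k(x_k)$ and $U_k'=U_k'(\tilde x_k)$, and put $\xi_k=1+|x_k|+|U_k|+|U_k'|$. Then
$$|v_k|+|v_k'|\le C\xi_k,\qquad|\tilde x_k-x_k|+|x_{k+1}-x_k|\le C\gamma\xi_k,\qquad\mathbb E[\xi_k^4\mid\mathcal F_k]\le C(1+|x_k|)^4.$$

**Proof of Lemma 1.** Let $z(t)=S_tx$ and $e_k=x_k-z(k\gamma)$. Nonexpansiveness of $\Pi$ gives
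$$|e_{k+1}|\le\Big|e_k-\int_{k\gamma}^{(k+1)\gamma}(v_k'+\dot z(t))\,dt\Big|.$$
Monotonicity gives $\langle\tilde x_k-z(t),V(\tilde x_k)+\dot z(t)\rangle\ge0$. On this time interval, $\tilde x_k-z(t)$ differs from $e_k$ by at most $C\gamma(\xi_k+|x|)$. Therefore
$$|e_{k+1}|^2\le|e_k|^2-2\gamma\langle e_k,U_k'\rangle+C\gamma^2(\xi_k+|x|)^2.$$
Since $|x_k|\le|e_k|+|x|$, Gronwall's lemma yields $\mathbb E|e_k|^2\le C_Tk\gamma^2(1+|x|)^2$.

Now sum the last display and square. By the Doob and Cauchy–Schwarz inequalities, $\epsilon_k=\mathbb E\max_{j\le k}|e_j|^4$ satisfies
$$\epsilon_k\le C\gamma^2\sum_{j<k}\mathbb E|e_j|^2+Ck\gamma^4\sum_{j<k}\big(\epsilon_j+(1+|x|)^4\big).$$
A second application of Gronwall's lemma finishes the proof. ∎

## C Omitted Proofs of Section 4

### C.1 Coupling and Tightness

The map $\Psi(x,v)=\gamma^{-1}\big(x-\gamma v-\Pi(x-\gamma v)\big)$ is $1$-Lipschitz in $v$. Put $n_k=\Psi(x_k,v_k')$ and $\tilde n_k=\Psi(x_k,v_k)$. By Assumption 3,
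$$x_{k+1}=x_k-\gamma(v_k'+n_k),\qquad\tilde x_k=x_k-\beta\gamma(v_k+\tilde n_k),\qquad n_k\in N_X(x_{k+1}).\tag{C.1}$$
Given $\mathcal F_k$, the vector $\hat v_k=V(x_k)+U_k'(x_k)$ has the same law as $v_k$, and
$$\mathbb E\big[|\hat v_k-v_k'|^2\mid\mathcal F_k\big]\le C\gamma^2(1+|x_k|)^2.\tag{C.2}$$

**Proof of Lemma 2.** Write $\delta$ for differences between the two runs and $\|\cdot\|$ for the conditional $L^2$ norm given $\mathcal F_k$. The norms $\|\delta v_k\|$, $\|\delta\tilde x_k\|$ and $\|\delta v_k'\|$ are at most $C|\delta x_k|$. Firm nonexpansiveness of $\Pi$ gives
$$|\delta x_{k+1}|^2\le|\delta x_k-\gamma\,\delta v_k'|^2-\gamma^2|\delta n_k|^2.$$
The cross term has the same conditional mean as $-2\gamma\langle\delta x_k,\delta V(\tilde x_k)\rangle$. Substitute $\delta x_k=\delta\tilde x_k+\beta\gamma(\delta v_k+\delta\tilde n_k)$ and use monotonicity:
$$\|\delta x_{k+1}\|^2\le(1+C\gamma^2)|\delta x_k|^2+C\gamma^2|\delta x_k|\,\|\delta\tilde n_k\|-\gamma^2\|\delta n_k\|^2.$$
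The equality in law of $\hat v_k$ and $v_k$ holds jointly for the two runs. So (C.2) gives $\|\delta\tilde n_k\|\le\|\delta n_k\|+C\gamma(1+|x_k|+|x_k^\dagger|)$. By Young's inequality,
$$\|\delta x_{k+1}\|^2\le(1+2c\gamma^2)|\delta x_k|^2+C\gamma^4(1+|x_k|+|x_k^\dagger|)^2.$$
Iterate, using the moment bound from Lemma 1. ∎

Call a sequence of runs with $\gamma\to0$ *admissible* if its possibly random initial states are uniformly bounded and $\operatorname{dist}(x_0,K)\to0$ in probability. Fix $T$. Below, $o(1)$ means convergence to zero in probability, uniformly on $[0,T]$.

**Lemma C.1.** *For an admissible sequence, $\mathbb E\max_{k\le k_T}|x_k|^4$ is bounded, $\max_{k\le k_T}\gamma\xi_k=o(1)$, and $\max_{k\le k_T}\operatorname{dist}(x_k,K)\to0$ in $L^2$. The processes $Y^\gamma$ are C-tight. For continuous $\varphi$,*
$$\gamma^2\sum_{k<k_s}\varphi(g_k,g_kx_k)=\int_0^s\!\int_G\varphi(g,Y^\gamma_u)\,dg\,du+o(1).\tag{C.3}$$

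*Proof.* The first claim follows from Lemma 1. The second follows from $\sum_{k\le k_T}\mathbb E(\gamma\xi_k)^4=O(\gamma^2)$.

Cut the run into blocks of $k_h$ steps. By Lemma 1 and a union bound, outside an event of probability $Ch/\varepsilon^4$, every block, starting at $j$ say, satisfies $|x_{j+i}-S_{i\gamma}x_j|\le\varepsilon$ for $i\le k_h$.

A block lasts a flow time $\gamma k_h\to\infty$, and $\max_k|x_k|$ is tight. So by Proposition 1, outside a further event of vanishing probability, each block starts within $2\varepsilon$ of some $z\in K$. Nonexpansiveness of the flow then gives $|g_{j+i}x_{j+i}-g_jz|\le3\varepsilon$ throughout the block. Taking $h$ small proves the distance bound and C-tightness.

Finally, $t\mapsto ge^{tJ}$ equidistributes in $G$, uniformly in $g$, by Weyl's theorem. On each block $Y^\gamma$ is nearly constant, while $g_k$ samples this curve with mesh $\gamma\to0$ for a time tending to infinity. This proves (C.3). ∎

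### C.2 The Diffusion Limit

Define
$$M^\gamma_s=-\gamma\sum_{k<k_s}g_{k+1}PU_k',\qquad R_s^\gamma=\gamma\sum_{k<k_s}g_{k+1}P\big(B(\tilde x_k)+n_k\big).$$

**Lemma C.2.** *For an admissible sequence, $(Y^\gamma,M^\gamma,R^\gamma)$ is C-tight. Every limit $(Y,M,R)$, with its natural filtration $(\mathcal G_s)$, has the following properties.*

1. *$Y_s=Y_0+(\beta-\frac12)\int_0^sJ^2Y_u\,du+M_s-R_s\in K$. The process $M$ is a martingale with bracket $\int_0^s\bar\Sigma(Y_u)du$, and $R$ has integrable variation on bounded intervals.*
2. *$Y_s\in\operatorname{ri}K$ for almost every $s$.*
3. *$dR=a\,ds+\eta\,d\ell$, with $\eta,\ell$ as in (SDE), and $(Y_s,a_s)$ satisfies (2) for almost every $s$.*

*The constant $\nu$ does not depend on the sequence, and $\nu=0$ if $E=\mathbb R^d$.*

*Proof.* **Variation.** Let $D$ be $I$ or $Q$. Apply $D$ to $x_{k+1}+\gamma n_k=x_k-\gamma v_k'$ and square. Since $\langle DJx,x\rangle=0$,
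$$2\gamma\big[\langle DB(\tilde x_k),\tilde x_k\rangle+\langle Dn_k,x_{k+1}\rangle\big]\le|Dx_k|^2-|Dx_{k+1}|^2-2\gamma\langle U_k',Dx_k\rangle+C\gamma^2\xi_k^2.\tag{C.4}$$
For $z\in K$, (1) and (C.1) give
$$\langle B(\tilde x_k),\tilde x_k-z\rangle\ge0,\qquad\langle n_k,x_{k+1}-z\rangle\ge0.\tag{C.5}$$
The core contains a ball of some radius $r_0>0$ about the origin in $E$. Optimizing (C.5) over this ball yields
$$r_0\gamma\sum_{k<k_T}\big(|PB(\tilde x_k)|+|Pn_k|\big)\le\gamma\sum_{k<k_T}\big(\langle B(\tilde x_k),\tilde x_k\rangle+\langle n_k,x_{k+1}\rangle\big).\tag{C.6}$$
By (C.4) with $D=I$, the right side is bounded in $L^2$.

**Decomposition.** By (C.1),
$$\begin{aligned}Px_{k+1}={}&(I-\gamma J+\beta\gamma^2J^2)Px_k+\beta\gamma^2J\big(B(x_k)+U_k+\tilde n_k\big)\\&-\gamma P\big(U_k'+B(\tilde x_k)+n_k\big).\end{aligned}$$
Multiply by $g_{k+1}$ and sum, using
$$e^{\gamma J}(I-\gamma J+\beta\gamma^2J^2)=I+(\beta-\tfrac12)\gamma^2J^2+O(\gamma^3).$$
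Each of the three parts of the middle term sums to $o(1)$:

- $|JB(x_k)|\le C\operatorname{dist}(x_k,K)$, by (1).
- The $U_k$ terms form a martingale of variance $O(\gamma^2)$.
- $\gamma^2\sum\mathbb E|P\tilde n_k|\le\gamma^2\sum\mathbb E|Pn_k|+O(\gamma)=O(\gamma)$, by (C.2) and (C.6).

The martingales $M^\gamma$ are C-tight by the fourth-moment assumption. Their predictable brackets equal $\int_0^s\bar\Sigma(\Pi_KY^\gamma_u)du+o(1)$, by (C.3) and the Lipschitz continuity of $\Sigma$. Thus $R^\gamma$ is C-tight too. The moment bounds and (C.6) give property 1.

**Direction of the force.** Fix $z\in K$ and apply (C.5) to $g_{k+1}^{-1}z$. Split each inner product into its $P$ and $Q$ parts. For $s<t$,
$$\int_s^t\langle z-Y^\gamma,dR^\gamma\rangle\le\gamma\sum_{k_s\le k<k_t}\big[\langle QB(\tilde x_k),\tilde x_k\rangle+\langle Qn_k,x_{k+1}\rangle\big]+o(1).$$
Here the error is at most $C\max_k\gamma\xi_k$ times the left side of (C.6).

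Apply (C.4) with $D=Q$. Its telescoping and martingale terms sum to $o(1)$, because $|Qx_k|\le\operatorname{dist}(x_k,K)$. Replacing $\xi_k^2$ by its conditional mean also costs $o(1)$. Therefore
$$\gamma\sum_{k_s\le k<k_t}\big[\langle QB(\tilde x_k),\tilde x_k\rangle+\langle Qn_k,x_{k+1}\rangle\big]\le\nu\int_s^t(1+|Y_u^\gamma|^2)\,du+o(1),\tag{C.7}$$
and we may take $\nu=0$ when $Q=0$.

Stieltjes integrals pass to the limit under uniform convergence with tight total variations. So, as measures,
$$\langle z-Y_s,dR_s\rangle\le\nu(1+|Y_s|^2)\,ds,$$
simultaneously for a countable dense set of $z\in K$. The absolutely continuous and singular parts of this inequality give property 3. We take $a_s$ to be the left derivative of $R$, which is adapted.

**No time on the boundary.** By Fubini's theorem, for almost every $s$ the path $R$ is almost surely differentiable at $s$. Fix such an $s$. On $\{Y_s\in\partial K\}$, choose a $\mathcal G_s$-measurable unit outer normal $e\in E$. Then $\langle e,Y_{s+h}-Y_s\rangle\le0$, so $\langle e,M_{s+h}-M_s\rangle\le O(h)$ as $h\downarrow0$.

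But this continuous martingale has bracket between $\sigma_0^2h$ and $Ch$. By time change and the law of the iterated logarithm, its ratio to $\sqrt h$ has upper limit $+\infty$. Hence $\mathbb P(Y_s\in\partial K)=0$. ∎

**Proof of Theorem 1.** **Construction of the barrier.** For rational $h\in(0,1]$, let $m_h^\gamma(x)=\mathbb E_x[PY_h^\gamma]$. By Lemmas 1 and 2 and a diagonal argument, there is a subsequence along which each $m_h^\gamma$ converges locally uniformly on $X$ to an $e^{ch}$-Lipschitz map $m_h$. This is the subsequence in the theorem.

For $y\in K$, put
$$\bar m_h(y)=\int_Gg\,m_h(g^{-1}y)\,dg,\qquad b_h(y)=\frac{\bar m_h(y)-y}{h}.$$
These maps are $G$-equivariant and satisfy $\langle b_h(y)-b_h(y'),y-y'\rangle\le c'|y-y'|^2$, with $c'$ independent of $h$. By Fact A.2, their graphs converge along some $h_j\to0$ to a closed set $\mathcal B$. It inherits both properties. For $y\in\operatorname{ri}K$ define
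$$\mathcal A(y)=\big\{a\in E:\ \big(y,(\beta-\tfrac12)J^2y-a\big)\in\mathcal B\ \text{ and (2) holds}\big\}.$$
This satisfies Definition 1, except that we have yet to show its values are nonempty.

**Identification of the drift.** Let $x_0^\gamma\to y\in K$ and take any limit $(Y,M,R)$. The Markov property gives
$$\mathbb E[g_{k+k_h}Px_{k+k_h}\mid\mathcal F_k]=g_km_h^\gamma(x_k).$$
Multiply by a bounded continuous functional $Z$ of the three paths up to time $s$, and sum over $k_s\le k<k_t$ with weight $\gamma^2$. By (C.3) and the moment bounds, the limit is
$$\mathbb E\Big[Z\int_s^t\big(Y_{u+h}-\bar m_h(Y_u)\big)\,du\Big]=0.$$
Dividing by $t-s$ and letting $t\downarrow s$ gives $\mathbb E[Y_{s+h}\mid\mathcal G_s]=\bar m_h(Y_s)$.

Write $D_s=(\beta-\frac12)J^2Y_s-a_s$. Let $\varphi:K\to[0,1]$ be continuous with compact support in $\operatorname{ri}K$. Lemma C.2 and conditional Jensen give
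$$\begin{aligned}\mathbb E\int_0^T\varphi(Y_s)|b_h(Y_s)-D_s|\,ds\le{}&\mathbb E\int_0^T\Big|\frac1h\int_s^{s+h}D_u\,du-D_s\Big|ds\\&+\mathbb E\int_0^{T+1}\Big(\frac1h\int_{(u-h)^+}^u\varphi(Y_s)\,ds\Big)d\ell_u.\end{aligned}$$
As $h\to0$, the first term vanishes by continuity of translations in $L^1$. The second tends to $\mathbb E\int_0^{T+1}\varphi(Y_u)\,d\ell_u=0$, since $\ell$ grows only on $\partial K$.

Thus $b_{h_j}(Y_s)\to D_s$ in measure, and almost everywhere along a subsequence. It follows that $(Y_s,D_s)\in\mathcal B$, and so $a_s\in\mathcal A(Y_s)$, almost everywhere. With $dW=\bar\Sigma(Y)^{-1/2}dM$, the limit solves (SDE).

If $y\in\operatorname{ri}K$, choose a path and times $s\downarrow0$ with $a_s\in\mathcal A(Y_s)$. These vectors are bounded by (2), and their cluster points lie in $\mathcal A(y)$. So $\mathcal A(y)\neq\emptyset$.

**Uniqueness.** On $E$, the matrix $\bar\Sigma$ is Lipschitz and uniformly positive definite, so its square root is Lipschitz. Let $Y,Y'$ be two solutions with the same $W$. Itô's formula, property 2 of barriers and monotonicity of $N_K$ give
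$$d|Y-Y'|^2\le C|Y-Y'|^2ds+d(\text{local martingale}).$$
Gronwall's lemma gives pathwise uniqueness. The Yamada–Watanabe theorem [24] then gives uniqueness of the joint law of $(Y,M,R)$. All limit points therefore coincide, and the whole triple converges. ∎

By Skorokhod representation of the initial states, the triple also converges when the initial laws converge weakly to a law on $K$.

### C.3 Invariant Measure and Gibbs Law

**Proof of Theorem 2.** **Existence and tightness.** In case (a), nonexpansiveness of $\Pi$ gives, for small $\gamma$,
$$\begin{aligned}\mathbb E_x|x_1-x^*|^2&\le|x-x^*|^2-2\gamma\langle V(x),x-x^*\rangle+C\gamma^2(1+|x|^2)\\&\le(1-\mu\gamma)|x-x^*|^2+C\gamma.\end{aligned}$$

In case (b), apply Fact A.1 to $V^{-1}$ at $0$. There are $r_1,r_2>0$ such that every $u$ with $|u|\le r_1$ equals $V(x_u)$ for some $|x_u|\le r_2$. Monotonicity with $u=r_1x/|x|$ gives $\langle V(x),x\rangle+r_2|V(x)|\ge r_1|x|-r_1r_2$. Hence
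$$\langle V(x),x\rangle+|V(x)|^2\ge r_1|x|-C.$$
Expand $|x_1|^2$ using $x=\tilde x_0+\beta\gamma v_0$ and $V(\tilde x_0)=V(x)+O(\gamma|v_0|)$. For small $\gamma$,
$$\begin{aligned}\mathbb E_x|x_1|^2-|x|^2&\le-2\gamma\,\mathbb E\langle V(\tilde x_0),\tilde x_0\rangle-(2\beta-1-C\gamma)\gamma^2\,\mathbb E|V(\tilde x_0)|^2+C\gamma^2\\&\le\gamma^2(C-c|x|).\end{aligned}$$
The last step uses $\langle V(\tilde x_0),\tilde x_0\rangle\ge0$ and $\mathbb E|\tilde x_0|\ge|x|-C\gamma(1+|x|)$. In both cases Fact A.3 gives existence and uniform tightness.

**Limit points are invariant.** Suppose $\pi_\gamma\to\pi$ along a further subsequence. Lemma 1 with $k=\lfloor t/\gamma\rfloor$ shows that $\pi$ is invariant under every $S_t$. By Proposition 1, $\pi$ is carried by $K$ and is $G$-invariant.

Start the chain from $\pi_\gamma$. The law of $Y_s^\gamma$ is the image of $\pi_\gamma$ under $g_{k_s}$, and it converges to $\pi$ because $G$ is compact. By Theorem 1, $\pi$ is invariant for (SDE).

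**Uniqueness and positivity.** The case $E=\{0\}$ is trivial. Otherwise, let $\pi$ be any invariant law. Solutions spend no time on $\partial K$, so $\pi(\partial K)=0$.

For the stationary solution, let $b(y)$ be the conditional mean of $D_s$ given $Y_s=y$, with $s$ uniform on $[0,1]$. By (2), $b$ is locally bounded on $\operatorname{ri}K$. Itô's formula and Fact A.4 give $\pi$ a continuous positive density.

If two invariant laws differed, the normalized positive and negative parts of their difference would be mutually singular invariant laws. This is impossible. ∎

**Proof of Theorem 3.** If $K$ has nonempty interior, then $\nu=0$ and (2) forces $a=0$. If $K=E$, letting $z$ range over $E$ in (2) does the same. The limit is then independent of the subsequence.

If $X=\mathbb R^d$, then $B=0$ on $K$ by (1). For analytic $V$ this extends to $E$. Every curve $e^{-tJ}z$ with $z\in E$ is then a recurrent trajectory, so $K=E$.

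The density (3) is integrable. In case (a), (1) gives $\langle V(z),z-x^*\rangle=0$ on $K$, so $K$ is bounded. In case (b), the projection of $K$ onto $\ker J$ consists of $G$-averages, so it lies in the bounded set $X^*$. The density is Gaussian in the other directions.

The drift in (SDE) is $-\nabla\Phi$, with $\Phi(y)=(2\beta-1)|Jy|^2/4$. For small $\varepsilon$, the penalized equation of Fact A.5 on $E$ has invariant density proportional to
$$\exp\big(-2\Phi(y)/\sigma^2-\operatorname{dist}(y,K)^2/(\varepsilon\sigma^2)\big).$$
These laws converge to (3) in total variation. By Fact A.5, (3) is invariant. ∎

**Proof of Proposition 2.** Let $X=[1,2]\times[-1,1]$. Choose a smooth convex $\phi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. Put $r_j(x_1)=4^{-j}$ for odd $j$ and $r_j(x_1)=4^{-j}x_1$ for even $j$. With $\varepsilon_j>0$ to be chosen, let
$$f_m(x)=\sum_{j\le m}\varepsilon_j\big[\phi(x_2-r_j(x_1))+\phi(-x_2-r_j(x_1))\big].$$
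The core of $\nabla f_m$ is its set of minimizers, $\{|x_2|\le r_m(x_1)\}$, and $J=0$. By Theorem 3, the stationary laws converge to the uniform law on this set. Under that law, $x_1$ has mean $3/2$ for odd $m$ and $14/9$ for even $m$.

Given $f_m$, choose $\gamma_m<1/m$ so that every stationary mean at step-size $\gamma_m$ is strictly within $1/100$ of this value. This property survives uniformly small changes of the operator. Indeed, at a fixed step-size on compact $X$, limits of stationary laws for uniformly converging operators are stationary for the limit operator.

Choose the later $\varepsilon_j$ so small that all these properties are preserved and $f_m$ converges in $C^\infty$. For the limit $f$, the stationary means along $(\gamma_m)$ do not converge. ∎

## D Omitted Proofs of Section 5

### D.1 Matrix Games and Polyhedral Problems

Let $K_0\subset\operatorname{ri}K$ be compact. By (1), $\langle B(z),x\rangle\ge0$ for $z\in K$ and $x\in X$. Choose $\theta\in(0,1)$ so that $z/(1-\theta)$ and $-\theta z$ lie in $K$ for all $z\in K_0$. Since $B$ is affine,
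$$\theta\langle B(0),x\rangle\le\langle B(z),x\rangle\le(1+\theta^{-1})\langle B(0),x\rangle.$$
Thus $B(z)\in H$, and by affinity $B(E)\subseteq H$. Hoffman's error bound for linear inequalities gives $\langle B(0),x\rangle\ge c\operatorname{dist}(x,F)$ on $X$. Therefore
$$\langle B(z),x\rangle\ge c_0\operatorname{dist}(x,F)\qquad(z\in K_0,\ x\in X).\tag{D.1}$$
Fix $z_1\in\operatorname{ri}F$. Taking $x=z_1+\varepsilon u$ shows that $\langle B(z),u\rangle\ge c_0|u|$ on $\mathcal C$.

The matrix $B'=V'-J$ is monotone, and $\langle B'e,e\rangle=0$ for $e\in E$. Hence $B'^\top e=-B'e\in H$. It follows that
$$\langle e,B(x)\rangle=-\langle B'e,x\rangle\quad(e\in E),\qquad PB(x)=PV'Q_Hx.\tag{D.2}$$
We will also use the elementary inequality
$$|u-v|^3\le|u|^3-3|u|\langle u,v\rangle+C(|u||v|^2+|v|^3).\tag{D.3}$$

**Lemma D.1.** *The walk (4) has a unique stationary law, and its mean is continuous on $\operatorname{ri}K$.*

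*Proof.* By (D.3), $\mathbb E|u^+|^3\le|u|^3-c|u|^2+C$, uniformly over $z\in K_0$. Fact A.3 gives existence and a uniform second-moment bound.

Given two stationary laws, run two copies with the same noise. Averaging their joint laws over time yields a stationary coupling $(u_k,u_k^\dagger)$. The distance $|u_k-u_k^\dagger|$ is stationary and nonincreasing, hence constant. By firm nonexpansiveness, the difference $e=u_k-u_k^\dagger$ is constant, and the two projections subtract the same normal vector at each step.

Since $\mathcal C$ is a cone, that normal is orthogonal to both new states, hence to $e$. Conditionally on the initial pair, $\langle u_k,e\rangle$ is therefore an ordinary random walk. If $e\ne0$, its steps are nondegenerate, which contradicts stationarity. So $e=0$ and the two laws agree.

Uniqueness, continuity of the kernel in $z$, and the moment bound give continuity of the mean. ∎

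**Lemma D.2.** *Consider an admissible sequence with $\mathbb E\operatorname{dist}(x_0,F)=O(\gamma)$. For sufficiently small $\delta>0$, let $\kappa$ be the first $k$ with $Px_k\notin K_0$ or $|Qx_k|>\delta$. For each $s$ and each continuous matrix-valued $\psi$ on $G$,*
$$\gamma^2\sum_{k<\kappa\wedge k_s}\psi(g_{k+1})\big(\gamma^{-1}Q_H\tilde x_k-\bar u(Px_k)\big)\to0\quad\text{in probability}.$$
*Moreover, $Pn_k=0$ whenever $k+1<\kappa$.*

*Proof.* A constraint $p_i$ that is nonconstant on $E$ is positive on $\operatorname{ri}K$. Choose $\delta\le c_0/(2L)$ so that all such constraints are positive within distance $2\delta$ of $K_0$. This gives the last claim.

**Moment bound.** Let $d_k=\operatorname{dist}(x_k,F)/\gamma$. We may work on the event $\{d_0\le\gamma^{-1/2}\}$, whose probability tends to one.

For $k<\kappa$, the point $\hat x=\Pi_Fx_k$ is within $2\delta$ of $K_0$. It can thus be moved slightly along $E$ without leaving $F$, so $x_k-\hat x\perp E$. By (D.1),
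$$\langle V(x_k),x_k-\hat x\rangle\ge\langle B(Px_k),x_k\rangle-L\delta|x_k-\hat x|\ge\tfrac12c_0|x_k-\hat x|.$$
Also $d_{k+1}\le|\gamma^{-1}(x_k-\hat x)-v_k'|$ and $\mathbb E[v_k'\mid\mathcal F_k]=V(x_k)+O(\gamma)$. So (D.3) gives $\mathbb E[d_{k+1}^3\mid\mathcal F_k]\le d_k^3-cd_k^2+C$ for small $\gamma$. Summing,
$$\mathbb E\Big[\gamma^2\sum_{k<\kappa\wedge k_s}d_k^2\Big]\le C.\tag{D.4}$$

**Constraints outside $\mathcal I$.** Write $n_k=-\sum_i\lambda_{k,i}\nabla p_i$, with $\lambda_{k,i}\ge0$ and $\lambda_{k,i}p_i(x_{k+1})=0$. Let $n_k^\circ$ be the part of this sum with $i\notin\mathcal I$. Since $p_i(z_1)>0$ for those indices,
$$c|n_k^\circ|\le\langle n_k,x_{k+1}-z_1\rangle=\langle n_k,x_{k+1}-Pz_1\rangle+\big\langle\gamma^{-1}(x_{k+1}-x_k)+v_k',\,Qz_1\big\rangle.$$
Multiply by $\gamma^2$, sum over $k<k_s$ and take expectations. The first term contributes $O(\gamma)$ by (C.6), and the telescoping term contributes $O(\gamma)$. The last term vanishes in the limit by Lemma C.1, because $\langle V(z),Qz_1\rangle=\langle B(z),z_1\rangle=0$ on $K$. Hence $\gamma^2\sum_{k<k_s}\mathbb E|n_k^\circ|\to0$.

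**Averaging.** Put $u_k=\gamma^{-1}Q_Hx_k\in\mathcal C$. Then $|u_k|\le d_k$, and
$$u_{k+1}=\Pi_{\mathcal C}\big(u_k-Q_H(v_k'+n_k^\circ)\big).$$
For $k<\kappa$, this differs from one step of (4) at $z=Px_k$ by an error whose conditional mean is at most $\mathbb E[\,|n_k^\circ|+2L|\tilde x_k-Px_k|\mid\mathcal F_k]$. These errors vanish on time average.

Consider the random measures
$$\Xi^\gamma=\gamma^2\sum_{k<\kappa\wedge k_s}\delta_{(g_k,Px_k,u_k)}.$$
They are tight by (D.4). Let $\mathsf T_z$ be the kernel of (4), and let $f(g,z,u)$ be bounded and Lipschitz. Telescope $f$ along the chain. Its first two arguments move by $O(\gamma\xi_k)$ per step, and the weighted martingale part has variance $O(\gamma^2)$. Therefore $\int(\mathsf T_zf-f)\,d\Xi^\gamma\to0$ in probability.

Apply this to a countable determining family of functions $f$. Under any limit of $\Xi^\gamma$, the conditional law of $u$ given $(g,z)$ is then stationary for $\mathsf T_z$. Lemma D.1 and the uniform integrability in (D.4) give
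$$\int\psi(g)(u-\bar u(z))\,d\Xi^\gamma\to0.$$

For $\beta=0$, this is the claim, by uniform continuity of $\psi$. For $X=\mathbb R^d$, we have $H=\{0\}$ and there is nothing to prove. For $\beta=1$, the vector $\gamma^{-1}(\tilde x_k-x_{k+1})$ has bounded conditional second moment before $\kappa$, and conditional mean $O(\gamma)$ by (C.2). We may thus replace $\gamma^{-1}Q_H\tilde x_k$ by $u_{k+1}$. Shifting the index costs $O(\gamma\max_k|x_k|)$. ∎

**Proof of Theorem 4.** Let $\mathcal A_0$ be the continuous map in (5), and let $\mathcal A$ be any barrier produced by Theorem 1. Start at $x_0=y\in\operatorname{ri}K$, and take for $K_0$ a compact $G$-invariant neighbourhood of $y$ in $\operatorname{ri}K$.

Combine (D.2), Lemma D.2 with $\psi(g)=gPV'$, and (C.3). They show that $R_s=\int_0^s\mathcal A_0(Y_u)du$ until $Y$ leaves the relative interior of $K_0$. So $\mathcal A_0(Y_s)\in\mathcal A(Y_s)$ for almost every small $s$. Since the graph is closed, $\mathcal A_0(y)\in\mathcal A(y)$. This holds for every $y\in\operatorname{ri}K$.

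Now let $a\in\mathcal A(y)$ and $e\in E$. Property 2 of barriers gives $\langle a-\mathcal A_0(y+te),e\rangle\le ct|e|^2$ for small $t>0$. Letting $t\downarrow0$ yields $a=\mathcal A_0(y)$. Hence $\mathcal A=\mathcal A_0$ for every subsequence. ∎

### D.2 Bias Refinement in Matrix Games

Here $p_i(x)$ is the probability of action $i$, and $i$ ranges over the actions of both players. We use three conditions.

**(G1)** The equilibrium is unique, both players use $q+1$ actions for some $q\ge0$, and every unused action is strictly suboptimal.

Under (G1), $\mathcal I$ is the set of unused actions and $F$ is the face spanned by the used ones. Near the equilibrium, the flow started in $F$ stays in $F$ and is a rotation, because unused actions remain strictly suboptimal. Therefore $E=\operatorname{span}F$, $H=E^\perp$ and $J=PV'P$.

Let $(e_i)_{i\in\mathcal I}$ be the basis of $H$ for which $Qx=\sum_{i\in\mathcal I}p_i(x)e_i$. Define affine functions on $E$ by
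$$c_i(z)=\langle B(z),e_i\rangle\quad(i\in\mathcal I),\qquad c_i(z)=p_i(z)\quad(i\notin\mathcal I).$$
All of them are nonnegative on $K$ and positive at the origin.

**(G2)** The $q$ singular values of the payoff form, restricted to the tangent spaces of the two supports, are linearly independent over $\mathbb Q$.

Then $J$ is invertible on $E$, and $E$ splits into $q$ invariant planes with orthogonal projections $P_l$. By Kronecker's theorem, $G$ is the full torus of rotations of these planes. Put $\alpha_{il}=|P_l\nabla c_i|$. Call $i$ *active* at $\varrho\in[0,\infty)^q$ if $\sum_l\alpha_{il}\varrho_l=c_i(0)$.

**(G3)** For every $\varrho$, the vectors $(\alpha_{il})_{l:\varrho_l>0}$, with $i$ active at $\varrho$, are linearly independent.

**Lemma D.3.** *Almost every payoff matrix satisfies (G1)–(G3).*

*Proof.* Almost every game is nondegenerate: no mixed strategy has more pure best responses than the size of its support. Such games have finitely many equilibria, each with equal support sizes and strictly suboptimal unused actions [25]. Zero-sum equilibrium sets are convex, so (G1) follows.

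Fix the supports, for which there are finitely many choices. The restricted $q\times q$ matrix is a surjective linear image of the payoff matrix. Singular values of a matrix with a density have a joint density. So (G2) holds almost everywhere.

A payoff matrix is linearly parametrized by $V'$, the value of $V$ at the barycentre of $X$, and an additive constant. Fix $V'$ satisfying (G2). This fixes all $\alpha_{il}$. Since $J$ is invertible on $E$, the value at the barycentre is in affine bijection with $(x^*,V(x^*))\in\operatorname{aff}F\times H$. The numbers $c_i(0)$ are coordinates for this pair, subject only to each player's probabilities summing to one.

If (G3) fails, take a minimal dependent set of active indices. It has at most $q+1$ elements, and its relation $\sum_i\theta_i\alpha_{il}=0$, for $\varrho_l>0$, implies $\sum_i\theta_ic_i(0)=0$. Up to scaling there are finitely many such vectors $\theta$, determined by the $\alpha_{il}$.

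For this equation to hold identically, $\theta$ would have to equal some $t\neq0$ on one support and $-t$ on the other. That requires $2q+2$ nonzero entries. Each equation therefore defines a null set, and Fubini's theorem finishes the proof. ∎

**Proof of Theorem 5.** Assume (G1)–(G3). Take any sequence $\gamma\to0$ and any stationary initial laws. The sequence is admissible by Theorems 2 and 4.

**Reduction to multipliers.** Put $w_{k,i}=p_i(\tilde x_k)$ for $i\in\mathcal I$, and $w_{k,i}=\lambda_{k,i}$ otherwise. These quantities are nonnegative. From (D.2) and the skew-symmetry of $V'$,
$$P(B(\tilde x_k)+n_k)=-\sum_iw_{k,i}\nabla c_i,\qquad\langle B(\tilde x_k),\tilde x_k\rangle+\langle n_k,x_{k+1}\rangle=\sum_iw_{k,i}c_i(0).\tag{D.5}$$
In each identity, the $B$ term corresponds to $i\in\mathcal I$ and the $n_k$ term to $i\notin\mathcal I$.

Stationarity gives $\mathbb E[v_0'+n_0]=0$. Hence
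$$J\,\mathbb E\tilde x_0=\sum_i\mathbb Ew_{0,i}\nabla c_i,\qquad Q\,\mathbb E\tilde x_0=\sum_{i\in\mathcal I}\mathbb Ew_{0,i}\,e_i.$$
Moreover, $\mathbb Ex_0=\mathbb E\tilde x_0+O(\gamma^2)$. This is trivial for $\beta=0$, and for $\beta=1$ it follows from (C.2) and $\mathbb Ex_1=\mathbb Ex_0$. Since $J$ is invertible on $E$, it suffices to show that each $\gamma^{-1}\mathbb Ew_{0,i}$ has a limit independent of the sequence.

Let $\Lambda_i^\gamma(s)=\gamma\sum_{k<k_s}w_{k,i}$. By (D.5) and (C.4) with $D=I$, its increments are dominated by those of a C-tight process that is bounded in $L^2$. So $\Lambda_i^\gamma$ is C-tight and $\Lambda_i^\gamma(1)$ is bounded in $L^2$. Since
$$\mathbb E\Lambda_i^\gamma(1)=\gamma k_1\,\mathbb Ew_{0,i},$$
it is enough to identify the limit law of $\Lambda_i^\gamma(1)$. The same identity gives $\mathbb Ew_{0,i}=O(\gamma)$. By (D.1), $\mathbb E\operatorname{dist}(x_k,F)=O(\gamma)$ at every $k$.

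Introduce the measures
$$\Gamma_i^\gamma=\gamma\sum_{k<k_1}w_{k,i}\,\delta_{(k\gamma^2,g_{k+1})}\quad\text{on }[0,1]\times G.$$
Take a joint limit $(Y,R,(\Gamma_i)_i)$, and let $d\Lambda_i$ be the time marginal of $\Gamma_i$. By Theorems 2 and 4 and the joint convergence in the proof of Theorem 1, the law of $(Y,R)$ does not depend on the sequence. We show that $(Y,R)$ determines every $\Lambda_i$.

**Interior times.** Consider an interval with rational endpoints on which $Y$ stays in $\operatorname{ri}K$. For $i\notin\mathcal I$, the constraint $p_i$ is slack there, so $d\Lambda_i=0$. For $i\in\mathcal I$, restart the stationary chain at the left endpoint. Apply Lemma D.2 and (C.3), with $K_0$ running through a $G$-invariant compact exhaustion of $\operatorname{ri}K$. This gives
$$d\Lambda_i(s)=\int_Gp_i\big(\bar u(g^{-1}Y_s)\big)\,dg\;ds.$$

**Boundary times.** Let $Z=\{s:Y_s\in\partial K\}$, which has Lebesgue measure zero. By (D.5),
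$$\sum_{i\in\mathcal I}w_{k,i}c_i(P\tilde x_k)+\sum_{i\notin\mathcal I}w_{k,i}c_i(Px_{k+1})=\langle QB(\tilde x_k),\tilde x_k\rangle+\langle Qn_k,x_{k+1}\rangle.$$
Passing to the limit in (C.7) and in the first identity of (D.5), we get
$$\sum_i\int_Gc_i(g^{-1}Y_s)\,\Gamma_i(ds,dg)\le C\,ds,\qquad dR_s=-\sum_i\int_Gg\nabla c_i\,\Gamma_i(ds,dg).$$
The integrands in the first inequality are nonnegative. So on $Z$, the measure $\Gamma_i$ is carried by $\{c_i(g^{-1}Y_s)=0\}$.

Put $\varrho_l=|P_lY_s|$. Since $G$ is the full torus,
$$\min_{g\in G}c_i(g^{-1}Y_s)=c_i(0)-\sum_l\alpha_{il}\varrho_l\ge0.$$
Thus $c_i(g^{-1}Y_s)=0$ forces $i$ to be active at $\varrho$. It also forces $P_lg\nabla c_i=-\alpha_{il}P_lY_s/\varrho_l$ whenever $\varrho_l>0$. Consequently, on $Z$ only active indices carry mass, and
$$\big\langle P_lY_s/\varrho_l,\;dR_s\big\rangle=\sum_{i\text{ active}}\alpha_{il}\,d\Lambda_i(s)\qquad\text{whenever }\varrho_l>0.$$

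Partition $Z$ according to the active set and the set $\{l:\varrho_l>0\}$. On each of these finitely many pieces, (G3) shows that this linear system determines the measures $d\Lambda_i$.

So $\Lambda_i(1)$ is a fixed measurable function of $(Y,R)$. By uniform integrability, $\gamma^{-1}\mathbb Ew_{0,i}\to\mathbb E\Lambda_i(1)$ along every sequence. The theorem follows with
$$\Delta=(J|_E)^{-1}\sum_i\mathbb E\Lambda_i(1)\,\nabla c_i+\sum_{i\in\mathcal I}\mathbb E\Lambda_i(1)\,e_i.\qquad∎$$
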